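# MID Property for Delay Systems: Intermediate Multiplicities Give the Optimal Controllers of Large Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the closed-loop spectral abscissa of a strictly proper scalar plant with input delay over all proper rational controllers of order at most $r$. The poles and zeros of the plant are arbitrary. For every delay outside an explicit discrete set and all sufficiently large $r$, we solve this nonconvex problem exactly by *multiplicity-induced dominancy* (MID). For one parity of $r$, the global minimizer is unique and has a dominant real root of multiplicity $2r+2$. For the other parity, the infimum is not attained. In both cases, every nonnegative decay rate below the optimal one is assigned by a dominant root of multiplicity $2r+1$, and we compute the optimal rate up to $o(1)$. The threshold on $r$ depends on the plant and the delay and is not made explicit.

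## I. Introduction

Without delay, a controller of fixed order can give a linear plant any decay rate. With an input delay, finite-dimensional stabilization remains possible [11], but finitely many gains must then govern infinitely many characteristic roots. Finding the best gains means minimizing the spectral abscissa, a nonconvex and non-Lipschitz function. Beyond very low orders, this is usually done numerically [9].

The MID approach spends the gains on a single real root of high multiplicity, in the hope that it will be the rightmost one. For a quasipolynomial whose undelayed and delayed parts have degrees $n$ and $m\le n$, this always works at the maximal multiplicity $n+m+1$ [2], [3]. That case corresponds to Padé approximation of the exponential [4], but a prescribed plant rarely allows it. Boussaada, Mazanti, Niculescu and Benarab [1] therefore studied *intermediate* multiplicities. They represented the case $n+m$ by two Kummer functions, gave a sufficient condition for dominance, and pointed to links with spectral abscissa optimization. Further sufficient conditions appear in [5], [6].

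Less is known about whether such designs are the best possible. Stabilizability conditions for real-rooted plants are given in [7], local optimality for chains of integrators is studied in [6], and global minimizers for second-order plants under delayed state feedback are characterized in [8]. Without delay, the global optimum is known for polynomial families with one affine constraint, where it has a single multiple root or is not attained [10]. To our knowledge, no global solution was available for a general delayed plant.

Our starting point is a count. If the plant has $k$ poles and zeros in total, a controller of order $r$ can impose a multiplicity that is $k$ below the maximum, whatever $r$ is. The representation of [1] then involves only $k+1$ Kummer functions, and it has a limit as $r\to\infty$. For any strictly proper plant, any delay $\tau$ outside a discrete set, and all sufficiently large $r$, we obtain three results.

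1. **MID is optimal.** Exactly one controller with numerator and denominator of degree at most $r$ reaches the optimal abscissa $\alpha_r$, and it is an MID controller. For one parity of $r$ it is proper and has a root of multiplicity $2r+2$. For the other it is improper.
2. **MID is complete.** Every $\lambda\in(\alpha_r,0]$ becomes strictly dominant once it is made a root of multiplicity $2r+1$.
3. **The optimal rate is explicit.** We have $-\tau\alpha_r=cr-\frac{k-1}{\sigma}\log r+K+o(1)$. Here $c\approx1.3255$ and $\sigma\approx1.8102$ are universal, and $K$ is given in closed form for each parity.

For the exceptional delays, we prove only that MID comes within $O(\log r)$ of the optimal rate.

Section II gives the prerequisites and formulates the problem. Section III contains the main results, Theorems 9 and 11. Section IV applies them to the pendulums of [1], and Section V concludes.

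*Notations.* $\mathbb C_+$ is the open right half-plane and $\partial=d/dz$. The coefficient of $y^i$ in a polynomial or series $\phi(y)$ is $\phi_i$. The letter $C$ denotes positive constants independent of $r$ and of the controller.

## II. Prerequisites and Problem Formulation

Consider the plant $N(s)e^{-\tau s}/D(s)$, where $\tau>0$ and $N,D$ are real, monic and coprime, with $\nu=\deg N<d=\deg D$. A constant gain can be absorbed in the controller.

Let $\mathcal K_r$ be the set of pairs $(X,Y)$ of real polynomials of degree at most $r$ with $X\ne0$, taken up to a common scalar factor. The controller $Y/X$ is *proper* if $\deg Y\le\deg X$. The characteristic function is
$$\Delta(s)=D(s)X(s)+N(s)Y(s)e^{-\tau s},\tag{1}$$
and its spectral abscissa $\alpha(X,Y)$ is the supremum of the real parts of its roots. A real root $\lambda$ is *dominant* if $\alpha(X,Y)=\lambda$, and *strictly dominant* if all other roots have smaller real part. We set
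$$n=d+r,\qquad m=\nu+r,\qquad k=d+\nu .$$

### A. Quasipolynomials Without Roots in the Right Half-Plane

Let $\mathcal H$ be the class of nonzero entire functions that are locally uniform limits of polynomials without zeros in $\mathbb C_+$. The following facts are classical [13], and follow from the polynomial case by Hurwitz's theorem. If $E\in\mathcal H$, then:

- $E$ has no zeros in $\mathbb C_+$, and $e^{z/2}E\in\mathcal H$;
- $\Re(E'/E)\ge0$ at every point of $\overline{\mathbb C_+}$ where $E\neq0$;
- for $\Re\eta\le0$, the function $E'-\eta E$ belongs to $\mathcal H$ or vanishes identically.

**Lemma 1.** *Let $H=P+Qe^{-z}$, with $P\ne0$ and $Q$ real polynomials. If $H$ has no zeros in $\mathbb C_+$, then $E=e^{z/2}H$ is a locally uniform limit of real polynomials without zeros in $\mathbb C_+$.*

*Proof.* The case $Q=0$ is clear. Otherwise, the nonzero roots satisfy $\Re z_j=O(\log|z_j|)$ and $\sum|z_j|^{-3/2}<\infty$, so $\sum|\Re(1/z_j)|<\infty$. Hadamard's theorem gives $E=Az^le^{\beta z}\Pi(z)$, where $A,\beta$ are real and $\Pi=\prod(1-z/z_j)$, with conjugate roots paired.

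For large $j$ and all $t>0$, we have $\big|\log|(z_j-t)/(z_j+t)|\big|\le Ct|\Re(1/z_j)|$. Dominated convergence gives $\log|\Pi(t)/\Pi(-t)|=o(t)$ as $t\to\infty$. Since $\log|E(t)/E(-t)|=o(t)$ as well, $\beta=0$. The partial products are the required polynomials. ∎

**Lemma 2.** *Let $p$ be a real polynomial without zeros in $\mathbb C_+$ and positive on $(0,\infty)$. Then $p_j\ge0$ and $p_jp_{j+3}\le p_{j+1}p_{j+2}$ for all $j$, and $t\mapsto\log p(\sqrt t)$ is concave on $(0,\infty)$.*

*Proof.* The polynomial $p$ is a product of factors of degree at most two with nonnegative coefficients. Each factor, evaluated at $\sqrt t$, is concave in $t$. The quadratic inequalities are $2\times2$ minors of the Hurwitz matrix. This matrix is totally nonnegative when all zeros lie in the open left half-plane [14], and hence here by continuity. ∎

### B. Kummer Functions and Padé Polynomials

For $j\ge0$, define
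$$a_j(z)=\frac1{m!}\int_0^z(z-t)^jt^me^{-t}\,dt,\qquad b_j(z)=\frac1{m!}\int_z^{\infty}(t-z)^jt^me^{-t}\,dt .$$
The function $a_j$ is a multiple of $z^{j+m+1}\Phi(m+1,j+m+2,-z)$, where $\Phi$ is Kummer's function. Moreover,
$$e^za_j=\frac1{m!}\int_0^z(z-t)^mt^je^t\,dt,\qquad e^zb_j=\sum_{l=0}^m\frac{(j+m-l)!}{l!\,(m-l)!}z^l,\tag{2}$$
and $P_j=a_j+(-1)^jb_j$ is a monic polynomial of degree $j$.

For $j\ge1$, we have $a_j'=ja_{j-1}$ and $b_j'=-jb_{j-1}$. Integration by parts gives
$$a_{j+1}=(z-m-1-j)a_j+jza_{j-1},\qquad b_{j+1}=(m+1+j-z)b_j+jzb_{j-1}.\tag{3}$$
In particular, $za_n''+(z-n-m)a_n'-na_n=0$.

On $[0,\infty)$, $a_j$ increases and $b_j$ decreases. Both functions in (2) have nonnegative Taylor coefficients. Hence, for $x\ge0$ and $|s|\le s_0$,
$$|a_j(x+s)|\le e^{2s_0}a_j(x+s_0),\qquad |b_j(x+s)|\le e^{2s_0}b_j(x).\tag{4}$$

The polynomial $e^zb_j$ is the numerator of the Padé approximant of $e^z$ with numerator degree $m$ and denominator degree $j$. By the parabola theorem of Saff and Varga [15], it has no zeros in the region
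$$(\Im z)^2\le4(j+1)(\Re z+j+1),\qquad \Re z>-(j+1).$$
Thus its zeros lie at distance at least $j+1$ from $[0,\infty)$.

### C. Problem Formulation

We want to determine
$$\alpha_r=\inf\{\alpha(X,Y):(X,Y)\in\mathcal K_r\text{ proper}\}$$
and the controllers that attain it.

An *MID controller at $\lambda\in\mathbb R$* is an element of $\mathcal K_r$ for which $\lambda$ is a root of (1) of multiplicity at least $2r+1=n+m+1-k$. These are $2r+1$ homogeneous linear equations in $2r+2$ unknowns, and a solution with $X\neq0$ exists for $r\ge\nu$. For $k\ge2$ and $r\ge d$, both $2r+1$ and $2r+2$ are intermediate multiplicities in the sense of [1].

Let $\mu\approx1.19968$ be the positive solution of $\mu\tanh\mu=1$, and put
$$c=\frac2{\sinh\mu},\qquad\sigma=\cosh\mu,\qquad\kappa=4\mu(\mu+1)\sigma .$$
The constant $c$ is twice the Laplace limit, and is known from the zero distribution of Padé polynomials [16], [17]. Define also
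$$\Theta=\sum_{p:\,D(p)=0}\operatorname*{Res}_{s=p}\frac{e^{\sigma\tau s}}{D(s)N(s)}.\tag{5}$$
This is a nonzero real exponential polynomial in $\tau$, so it vanishes only on a discrete set of delays. We set $\epsilon=1$ if $(-1)^{r+\nu}\Theta<0$, and $\epsilon=0$ otherwise.

## III. Main Results

In the lemmas and proofs we take $\tau=1$. The substitution $s\mapsto s/\tau$ reduces to this case, multiplying abscissas by $\tau$ and $\Theta$ by $\tau^{1-k}$. Limits are taken as $r\to\infty$, with $n-m=d-\nu\ge1$ fixed.

### A. Zeros of Linear Combinations of Kummer Functions

For a polynomial $\phi$ of degree at most $n$, write
$$a_\phi=\sum_i\phi_in^ia_{n-i},\qquad b_\phi=\sum_i\phi_i(-n)^ib_{n-i}.$$
Then
$$a_\phi=\psi(\partial)a_n,\qquad\text{where }\ \psi_i=\frac{n^i(n-i)!}{n!}\,\phi_i .\tag{6}$$
When the degree is bounded, $\phi$ and $\psi$ have the same limits.

**Lemma 3.** *Let $H=P+Qe^{-z}$ be real, with $\deg P\le n$ and $\deg Q\le m$. There are unique polynomials $\phi$ and $T$, of degrees at most $n$ and $m$, such that*
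$$P=a_\phi+(-1)^nb_\phi,\qquad H=a_\phi+Te^{-z}.$$
*Moreover, $T$ is the Taylor polynomial of degree $m$ of $F=e^zH$ at $0$, and $F^{(m+1)}=Re^z$ with $R(z)=z^n\phi(n/z)$. If $T=0$ and $\phi\ne0$, the multiplicity of the root $0$ is $n+m+1-\deg\phi$.*

*Proof.* Expand $P=\sum\phi_in^iP_{n-i}$, set $T=Q+(-1)^ne^zb_\phi$, and use (2). ∎

Up to normalization, $R$ is the polynomial used in [7] and called elimination-produced in [6]. The next lemma is an identity of Green–Hille type [12], [1], written for a first-order system.

**Lemma 4.** *If $m<n$, $\Re z\ge0$ and $z\ne0$, then $a_n(z)\ne0$ and $|za_n'(z)/a_n(z)-n|\le n$.*

*Proof.* Put $u(t)=a_n(tz)$ and $v=tu'-nu$. The differential equation of $a_n$ gives $tv'=n(m+1)u+(m+1-tz)v$. Therefore $\mathcal E=n(m+1)|u|^2-|v|^2$ satisfies
$$t\mathcal E'-2(m+1)\mathcal E=2n(m+1)(n-m-1)|u|^2+2t\,\Re z\,|v|^2\ge0 .$$
Since $t^{-2m-2}\mathcal E\to0$ as $t\to0$, we get $\mathcal E(1)\ge0$, and so $|v(1)|\le n|u(1)|$. The numbers $u(1)$ and $v(1)$ cannot both vanish, because $z$ is a regular point of the equation. ∎

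This yields an algebraic criterion that applies at every order and to every multiplicity larger than $m$.

**Proposition 5.** *Let $m<n$, and let $\psi\neq0$ be a real polynomial of degree at most $n$. Assume that its zeros satisfy $\Re y<-\frac12$, except possibly for one simple zero $y_0\in[-\frac12,0]$. Then $\psi(\partial)a_n$ has no zeros in $\mathbb C_+$. If $\psi(0)\ne0$, it has none in $\overline{\mathbb C_+}\setminus\{0\}$.*

*Proof.* Let $H=a_n'-y_0a_n$ if there is an exceptional zero, and $H=a_n$ otherwise. By Lemma 4, $Z=za_n'/a_n$ satisfies $\Re Z>0$ or $Z=0$ on $\overline{\mathbb C_+}\setminus\{0\}$. By the open mapping theorem, $\Re Z>0$ on $\mathbb C_+$. Hence $Z=y_0z$ is impossible on $\mathbb C_+$, and also on $\overline{\mathbb C_+}\setminus\{0\}$ if $y_0<0$. So $H$ has the required property, and $E=e^{z/2}H\in\mathcal H$ by Lemma 1.

Each remaining factor $\partial-y$ replaces $E$ by $E'-\eta E$, where $\eta=y+\frac12$ has negative real part. This preserves $\mathcal H$ and creates no new zero in $\overline{\mathbb C_+}$, because $\Re(E'/E)\ge0$ there. ∎

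The last step is the classical Hermite–Poulain argument. We also need a borderline case that it does not cover.

**Lemma 6.** *If $\deg\phi\le k$ and $\phi\to(y+\frac12)^k$ as $r\to\infty$, then for large $r$ the function $a_\phi$ has no zeros in $\overline{\mathbb C_+}\setminus\{0\}$.*

*Proof.* Write $m!\,a_{n-i}=z^{n+m+1-i}\int_0^1t^m(1-t)^{n-i}e^{-zt}dt$ and integrate by parts $k-i$ times. This gives
$$m!\,a_\phi=n^kz^{n+m+1-k}\,q(-\partial)f,\qquad f(z)=\int_0^1t^{m-k}(1-t)^{n-k}e^{-zt}dt,$$
where $\deg q\le k$ and $q(t)=\sum\phi_it^i(1-2t)^{k-i}+o(1)\to2^{-k}$ coefficientwise. It suffices to show that $f\ne0$ on $\overline{\mathbb C_+}$ and that $f^{(j)}/f$ is bounded there, uniformly in $r$, for $j\le k$.

We have $zf''+(B+z)f'+Af=0$, with $A=m-k+1$ and $B=n+m-2k+2$. Lemma 4, applied to $(n-k,m-k)$, gives $f\ne0$ and $|f'/f|\le2n/|z|$. Differentiating the equation then gives the required bounds for $|z|\ge n/8$.

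For smaller $z$, put $h=-f'/f$. Then $h(0)=A/B<1$ and $zh'=zh(h-1)+A-Bh$. At a point with $|h|=1$ and $|z|\le n/4$,
$$\Re(zh'/h)\le2|z|+A-B<0 .$$
Hence $|h|$ cannot reach $1$ along a ray in the disc $|z|\le n/4$. Cauchy's estimates for $h$ finish the proof. ∎

### B. The Plant Constraints at Large Order

For $\xi>0$, put
$$w=\frac{2+\sqrt{\xi^2+4}}{\xi},\qquad y_+(\xi)=\frac{w-1}2,\qquad y_-(\xi)=-\frac{1+w^{-1}}2 .$$
The numbers $y_\pm(\xi)$ are the roots of $\xi y^2+(\xi-2)y=1$. The function $y_-$ extends holomorphically to $\Omega=\{\zeta:\operatorname{dist}(\zeta,[0,\infty))<\frac12\}$. On $[0,\infty)$, we have $y_-(0)=-\frac12$ and
$$y_-'(\xi)=-\frac1{\sqrt{\xi^2+4}\,\big(2+\sqrt{\xi^2+4}\big)}<0 .$$

At $\xi=c$, one has $w=e^\mu$ and $\sqrt{c^2+4}=2\mu$. Written without argument, $y_+\approx1.1595$ and $y_-\approx-0.6506$ denote the values at $c$. Thus
$$y_+-y_-=\sigma,\qquad y_-'(c)=-\frac\sigma\kappa,\qquad\rho:=\frac{|y_-|}{y_+}=e^{-\mu}\coth\frac\mu2<1 .$$

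**Lemma 7.** *Let $j/n\to1$.*

(a) *For large $r$, $b_j(n\zeta)\neq0$ on $\Omega$. Moreover, $-nb_{j-1}(n\zeta)/b_j(n\zeta)\to y_-(\zeta)$ locally uniformly on $\Omega$.*

(b) *If $x/n\to\xi>0$, then $na_{j-1}(x)/a_j(x)\to y_+(\xi)$, and $a_j(x+s)/a_j(x)\to e^{y_+(\xi)s}$ locally uniformly in $s\in\mathbb C$.*

(c) *For fixed $\xi\in(0,c)$, the ratio $a_n(n\xi)/b_n(n\xi)$ is exponentially small. For $x=cn+O(\log n)$,*
$$\log\frac{a_n(x)}{b_n(x)}=\sigma(x-cn)+(d-\nu)\Big(\mu+\log\coth\frac\mu2\Big)-\mu+o(1).\tag{7}$$

*Proof.* By the Cauchy–Schwarz inequality, $v_j=a_j(x)/a_{j-1}(x)$ is nondecreasing in $j$. By (3), $v_{j+1}$ is the image of $v_j$ under the decreasing map $v\mapsto x-m-1-j+jx/v$. If $V_j$ is its positive fixed point, it follows that $v_j\le V_j\le v_{j+1}$. Thus $V_{j-1}\le v_j\le V_j$, and both bounds are asymptotic to $n/y_+(\xi)$. This proves the first limit in (b). The second follows for real $s$ from $a_j'=ja_{j-1}$, and for complex $s$ from (4) and Vitali's theorem.

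The same argument gives the limit in (a) for real $\zeta>0$. By the parabola theorem, $b_j'/b_j=-jb_{j-1}/b_j$ is uniformly bounded on $n\Omega$, so Vitali's theorem applies again.

For (c), note that $a_n(n\xi)$ and $b_n(n\xi)$ are, up to a common factor, the integrals of $\theta^{m-n}(|\xi-\theta|\theta e^{-\theta})^n$ over $(0,\xi)$ and $(\xi,\infty)$. On each interval, $\log(|\xi-\theta|\theta e^{-\theta})$ is strictly concave. Its maxima are at $\theta=1/(1+y_\pm(\xi))$, with second derivatives $-y_\pm(\xi)^2-(1+y_\pm(\xi))^2$. Laplace's method gives, locally uniformly in $\xi>0$,
$$\frac{a_n(n\xi)}{b_n(n\xi)}\sim\frac1w\Big(\frac{w(w+1)}{w-1}\Big)^{n-m}e^{nI(\xi)},\qquad I(\xi)=\sqrt{\xi^2+4}-2\log w .$$
It remains to observe that $I(c)=0$ and $I'(\xi)=y_+(\xi)-y_-(\xi)>0$. ∎

We now express the constraints imposed by the plant. Let $x=-\lambda\ge0$, and write $H(z)=\Delta(z-x)=P+Qe^{-z}$. A pair $(P,Q)$ with $P\ne0$, $\deg P\le n$ and $\deg Q\le m$ comes from $\mathcal K_r$ exactly when $D(s)$ divides $P(x+s)$ and $N(s)$ divides $Q(x+s)$.

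Fix $s_0$ larger than the moduli of the zeros of $DN$. For $g$ holomorphic on $|s|\le s_0$ and $0\le l<k$, let $[g]_l$ be the coefficient of $s^l$ in the remainder of $g$ modulo $DN$. Then $|[g]_l|\le C\sup|g|$, and $[g]_{k-1}$ is the sum of the residues of $g/(DN)$. If $|G|\le1$ on a disc of fixed radius about $x/n$, Taylor's formula gives
$$n^l\Big[G\Big(\frac{x+s}n\Big)\Big]_l=\frac{G^{(l)}(x/n)}{l!}+O(1/n).\tag{8}$$

Choose a real polynomial $\chi$ with $\chi\equiv1\pmod D$ and $\chi\equiv0\pmod N$. Then $[\chi e^{\sigma s}]_{k-1}=\Theta$. By Lemma 3, the divisibility conditions are equivalent to
$$L_l(\phi)=(-1)^nn^l\Big[\frac{(1-\chi(s))\,T(x+s)e^{-x-s}}{b_n(x+s)}\Big]_l,\qquad0\le l<k,\tag{9}$$
where
$$L_l(\phi)=n^l\Big[\frac{b_\phi(x+s)+(-1)^n\chi(s)\,a_\phi(x+s)}{b_n(x+s)}\Big]_l .$$

Finally, put
$$\gamma(x)=n^{k-1}\frac{a_n(x)}{b_n(x)},\qquad\omega(x)=\kappa^{k-1}|\Theta|\,\gamma(x).$$
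The function $\gamma$ increases from $0$ to $\infty$. By (7), if $\gamma(x)$ is bounded, then $x\le cn+O(\log n)$. If it is also bounded away from zero, then $x=cn+O(\log n)$.

**Lemma 8.** *Let $r\to\infty$ with fixed parity, and suppose that $x/n\to\xi$ and $\gamma(x)\to\gamma_\infty<\infty$. Put $\omega_\infty=\lim\omega(x)$. For each fixed polynomial $\phi$,*
$$L_l(\phi)\to L_l^\infty(\phi):=\frac{(\phi\circ y_-)^{(l)}(\xi)}{l!}+\mathbf 1_{l=k-1}\,(-1)^n\gamma_\infty\Theta\,\phi(y_+).$$
*An entire function $\phi$ is annihilated by $L_0^\infty,\dots,L_{k-2}^\infty$ exactly when $\phi=(y-y_-(\xi))^{k-1}h$ with $h$ entire. In that case, $L^\infty_{k-1}(\phi)=0$ is equivalent to*
$$h(y_-(\xi))=(-1)^\epsilon\omega_\infty h(y_+).\tag{10}$$

*Proof.* By Lemma 7(a), $b_\phi(n\zeta)/b_n(n\zeta)\to\phi(y_-(\zeta))$ locally uniformly, and (8) gives the first term. Also $b_n(x+s)/b_n(x)\to e^{y_-(\xi)s}$.

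If $\xi>0$, Lemma 7(b) shows that the term containing $a_\phi$ equals
$$(-1)^nn^{l-k+1}\gamma(x)\Big(\phi(y_+(\xi))\big[\chi e^{(y_+(\xi)-y_-(\xi))s}\big]_l+o(1)\Big).$$
This has the stated limit, since $\gamma_\infty>0$ forces $\xi=c$. If $\xi=0$, then (4), monotonicity and Lemma 7(b) bound this term by $C\gamma(n/2)$, which tends to zero.

The remaining assertions follow from $y_-'(\xi)\ne0$, the values $y_-'(c)=-\sigma/\kappa$ and $y_+-y_-=\sigma$, and the identity $(-1)^{n+k}=(-1)^{r+\nu}$. ∎

### C. MID Validity for the Multiplicities $2r+1$ and $2r+2$

Say that $\lambda$ is *assignable* if the MID controller at $\lambda$ is unique, has $\deg X=r$ (so that it is proper), and makes $\lambda$ a strictly dominant root of multiplicity exactly $2r+1$.

**Theorem 9.** *Fix the plant and $\tau>0$. For all sufficiently large $r$, the following hold.*

(a) *Every $\lambda\in[-(cr-k\log r)/\tau,\,0]$ is assignable.*

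(b) *If $\Theta\ne0$, there is $\lambda_r^*<0$ such that every $\lambda\in(\lambda_r^*,0]$ is assignable. The MID controller at $\lambda_r^*$ is unique and makes $\lambda_r^*$ dominant. Furthermore:*

- *if $\epsilon=0$, it has $\deg X=r$, and $\lambda_r^*$ is strictly dominant with multiplicity exactly $2r+2$;*
- *if $\epsilon=1$, it has $\deg X=r-1$ and $\deg Y=r$.*

*As $r\to\infty$,*
$$-\sigma\tau\lambda_r^*=\mu(2r+k+1-\epsilon)-(k-1)\log\frac{\kappa r}\tau-(d-\nu-\epsilon)\log\coth\frac\mu2-\log|\Theta|+o(1).\tag{11}$$

*Proof.* By Lemma 3 and (9), MID controllers at $-x$ correspond to $T=0$ and to nonzero polynomials $\phi$ of degree at most $k$ annihilated by all $L_l$. The multiplicity is $2r+1+k-\deg\phi$, and $\deg X=r$ exactly when $\phi_0\ne0$.

For (a), set $\bar x=cr-k\log r$, so that $\gamma(\bar x)\to0$ by (7). For (b), define $\bar x$ by $\omega(\bar x)=2$. Every sequence with $r\to\infty$ and $x\in[0,\bar x]$ has a subsequence to which Lemma 8 applies. On polynomials of degree at most $k$, the limit system has rank $k$, and its kernel is spanned by
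$$(y-y_-(\xi))^{k-1}\big\{y-y_-(\xi)+(-1)^\epsilon\omega_\infty(y_+-y)\big\}.\tag{12}$$
This polynomial is positive at $y_+$. Hence, for large $r$ and all $x\in[0,\bar x]$, the kernel of the $L_l$ is spanned by one polynomial $\phi^x$ with $\phi^x(y_+)=1$. It depends continuously on $x$, and along the above subsequences it tends to a positive multiple of (12).

The constant and leading coefficients of (12) have the signs of
$$|y_-(\xi)|+(-1)^\epsilon\omega_\infty y_+\qquad\text{and}\qquad1-(-1)^\epsilon\omega_\infty .$$
Both are positive for $\omega_\infty<\rho^\epsilon$, and exactly one changes sign at $\omega_\infty=\rho^\epsilon$. So in case (a), $\phi_0^x$ and $\phi_k^x$ are positive on $[0,\bar x]$.

In case (b), there is a first point $x^*$ at which $\phi_0^x\phi_k^x=0$. It satisfies
$$\omega(x^*)\to\rho^\epsilon,\qquad\phi^{x^*}\to\text{const}\cdot y^\epsilon(y-y_-)^{k-1}.\tag{13}$$
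At $x^*$, the vanishing coefficient is $\phi_k$ if $\epsilon=0$ and $\phi_0$ if $\epsilon=1$. Set $\lambda_r^*=-x^*$.

The assertions on multiplicities and on $\deg X$ follow. So does the one on $\deg Y$, since the coefficient of $z^m$ in $Q$ is $\pm n!\,\psi(-1)/m!$ and $\psi(-1)$ has a nonzero limit. Formula (11) follows from (7), (13) and $\sigma c=2\mu$.

It remains to prove dominance. Suppose that the asserted dominance fails along a sequence with $x\le\bar x$ in case (a), or $x\le x^*$ in case (b). Pass to a subsequence as above, and let $\psi$ be given by (6).

- If $\xi=0$, Lemma 6 applies.
- If $\xi>0$ and $\omega_\infty=0$, all zeros of $\psi$ tend to $y_-(\xi)<-\frac12$, and Proposition 5 applies.
- If $\omega_\infty>0$, exactly $k-1$ zeros of $\psi$ tend to $y_-<-\frac12$. The remaining factor is real, has degree at most one, and has nonnegative coefficients because $\psi_0,\psi_k\ge0$. Proposition 5 applies again.

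Each case contradicts the assumed failure. ∎

### D. Global Optimality

We must now compare the MID controller with arbitrary controllers, for which $T$ need not vanish and $\phi$ may have degree $n$. This requires estimates uniform in the index. Put
$$\pi_i=\frac{n^ia_{n-i}(x)}{a_n(x)},\qquad G_i(\zeta)=\frac{(-n)^ib_{n-i}(n\zeta)}{b_n(n\zeta)},\qquad\Sigma=\sum_i\phi_i\pi_i=\frac{a_\phi(x)}{a_n(x)} .$$

**Lemma 10.** *Let $x=cn+O(\log n)$. There are $C,\delta,\delta'>0$ such that the following hold for large $r$, for $|s|\le s_0$ and for $0\le i\le n$.*

(a) *$1.1^i\le\pi_i\le4^i$ and $|a_i(x+s)|\le Ca_i(x)$.*

(b) *If $i\le\delta n+2$, then $|G_i|\le1$ on $|\zeta-c|\le\delta$. If $i>\delta n$, then $b_{n-i}(x)\le e^{-\delta'n}a_{n-i}(x)$.*

(c) *Let $(X,Y)\in\mathcal K_r$ satisfy $\alpha(X,Y)\le-x$. Up to a change of sign, its polynomial $\phi$ satisfies the hypotheses of Lemma 2, and*
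$$|T(x+s)e^{-x-s}|\le e^{-\delta'n}a_n(x)\,(\phi_{n-1}\pi_{n-1}+\phi_n\pi_n),\tag{14}$$
$$\phi(1.1)\le\Sigma\le C\,\frac{b_n(x)}{a_n(x)}\,\phi(1).\tag{15}$$

*Proof.* (a) The ratio $na_{j-1}(x)/a_j(x)$ is nonincreasing in $j$. At $j=n$, it tends to $y_+>1.1$. At $j=1$, it is less than $4$, since $a_0\le1$, $a_1(x)\ge x-m-1$ and $c>1.3$. The same bounds hold on $[x,x+s_0]$, where they give $a_j'/a_j\le4$ for $j\ge1$. Since also $a_0(x)\to1$, (4) gives the second assertion.

(b) Since $|y_-|<1$, Lemma 7(a) yields $\delta>0$ such that $|nb_{j-1}(n\zeta)/b_j(n\zeta)|\le1$ for $|\zeta-c|\le\delta$, $j\ge(1-\delta)n-2$ and large $n$. This proves the bound on $G_i$.

Let $\beta_j=b_j(x)/a_j(x)$. By (7), $\beta_n\le n^C$. Hence $\beta_{n-i}\le n^C1.1^{-i}$ is exponentially small for $\delta n<i\le\delta n+2$. So are $\beta_0$ and $\beta_1$, by Chernoff's bound for the Gamma distribution, because $x/m\to c>1$.

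By (3), $\beta_{j+1}\le\beta_{j-1}$ when $j\le x-m-1$, and $\beta_{j+1}\ge\beta_{j-1}$ otherwise. In each parity class, $\beta_j$ therefore first decreases and then increases, and is bounded by its values at the two ends. This proves (b).

(c) By Lemma 1, $F=e^zH$ is a limit of real polynomials without zeros in $\mathbb C_+$. Choose its sign so that its Taylor coefficients are nonnegative. Then $F^{(m+1)}=Re^z\in\mathcal H$, so $R$ and $\phi$ satisfy the hypotheses of Lemma 2.

The Taylor coefficients $f_j$ of $F$ at a point $t>0$ are positive, and $f_j/f_{j+2}$ is nondecreasing by Lemma 2. Since $(Re^z)''\ge Re^z$ at $t$, we have $f_{m+1}/f_{m+3}\le(m+3)^2\le x^2$. Letting $t\to0$, the coefficients at the origin satisfy $f_jx^j\le f_{j+2}x^{j+2}$ for $j\le m$. Therefore
$$|T(x+s)|\le e^{s_0}T(x)\le Cn\big(f_{m+1}x^{m+1}+f_{m+2}x^{m+2}\big)\le Cn\frac{x^m}{m!}\big(R(0)+R'(0)\big).$$
Now $x^me^{-x}/m!$ is exponentially small, $a_0(x)$ and $a_1(x)$ exceed $\frac12$, and
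$$R(0)a_0(x)+R'(0)a_1(x)=a_n(x)(\phi_n\pi_n+\phi_{n-1}\pi_{n-1}).$$
This proves (14), after decreasing $\delta'$ if necessary.

By (a) and (14), $|F(x+s)|\le CF(x)$, so $F'(x)/F(x)\le C$ by Cauchy's estimate. As $\Re(F'/F)\ge0$ on $\mathbb C_+$, Carathéodory's inequality gives $|F'/F|\le3C$ on $|z-x|\le x/2$. Thus $|F(x+s)|\ge F(x)/C$. Using (14) again, we get $|a_\phi(x+s)|\ge a_\phi(x)/C$.

At a zero $p$ of $D$, we have $P(x+p)=0$. Hence, by (4) and (b),
$$a_\phi(x)/C\le|a_\phi(x+p)|=|b_\phi(x+p)|\le Cb_n(x)\phi(1)+Ce^{-\delta'n}a_\phi(x).$$
Absorbing the last term gives the upper bound in (15). The lower bound follows from (a). ∎

**Theorem 11.** *Fix the plant and $\tau>0$. For all sufficiently large $r$, the following hold.*

(a) *$cr-k\log r\le-\tau\alpha_r\le cr+C$.*

(b) *If $\Theta\ne0$, the MID controller at $\lambda_r^*$ is the only element of $\mathcal K_r$ whose spectral abscissa is at most $\lambda_r^*$. Consequently $\alpha_r=\lambda_r^*$, and $\alpha_r$ satisfies (11). Furthermore:*

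- *if $(-1)^{r+\nu}\Theta>0$, the global minimizer among proper controllers exists, is unique, and has a strictly dominant root of multiplicity $2r+2$;*
- *if $(-1)^{r+\nu}\Theta<0$, no proper controller attains the infimum.*

*Proof.* (a) The first inequality is Theorem 9(a). If the second fails for every $C$, there is a sequence of controllers with $\alpha\le-x$, where $x-cn\to\infty$ and $x-cn\le\log n$. Then $b_n(x)/a_n(x)\to0$ by (7), contradicting (15).

(b) It suffices to prove the uniqueness assertion, since the rest then follows from Theorem 9(b). Let $x=x^*$. Suppose that, for infinitely many $r$ of one parity, some other element of $\mathcal K_r$ has $\alpha\le-x$. Normalize its polynomial by $\phi(1)=1$. Recall from (13) that $\gamma(x)$ has a finite positive limit.

*Step 1: Compactness.* The concavity in Lemma 2 gives
$$\phi(t)\le\phi(1.1)^{5t^2}\qquad(t\ge1.1).\tag{16}$$
By (15), $\phi(1.1)\le Cn^{k-1}$, and so $\phi(8)\le n^C$. Hence
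$$\sum_{i>\sqrt n}\phi_i\pi_i\le2^{-\sqrt n}\phi(8)\to0,$$
whereas $\Sigma\ge1$. Lemmas 7(b) and 10(a) now give $a_\phi(x+s)/a_\phi(x)\to e^{y_+s}$ uniformly on $|s|\le s_0$.

Consider equation (9) with $l=k-1$. The term containing $a_\phi$ is $(-1)^n\gamma(x)\Sigma\,(\Theta+o(1))$. The term containing $b_\phi$ is $O(1)+o(\Sigma)$, by (4), (8) and Lemma 10(b). The right-hand side is $o(\Sigma)$, by (14). Since $\Theta\ne0$, we conclude that $\Sigma=O(1)$.

By (15), (16) and the nonnegativity of their coefficients, the polynomials $\phi$ are uniformly bounded on compact sets. Along a subsequence, they converge to an entire function $\phi^\infty$ with nonnegative coefficients and $\phi^\infty(1)=1$.

*Step 2: The limit.* The same estimates give $|L_l(y^i)|\le C4^i$ for all $i\le n$. By dominated convergence, Lemma 8 therefore extends to any locally uniformly convergent sequence of polynomials of degree at most $n$. By (14), equations (9) read
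$$L_l(\phi)=O\big(4^n(\phi_{n-1}+\phi_n)\big).\tag{17}$$
The coefficients satisfy $\phi_i\le C8^{-i}$, so the right-hand side tends to zero. Hence $\phi^\infty=(y-y_-)^{k-1}h^\infty$, and (10) gives
$$h^\infty(y_-)=(-\rho)^\epsilon h^\infty(y_+)\ne0 .$$

Exactly $k-1$ zeros of $\phi$ thus tend to $y_-$. Let $S$ be the real monic polynomial with these zeros, and put $h=\phi/S$. Then $h\to h^\infty$ locally uniformly. Moreover, $h$ has no zeros in $\mathbb C_+$, so $h$ and $h^\infty$ have nonnegative coefficients.

For any entire function $u$,
$$(-\rho)^\epsilon u(y_+)-u(y_-)=\sum_iu_iy_+^i\big((-\rho)^\epsilon-(-\rho)^i\big).\tag{18}$$
Since $0<\rho<1$, the last factor is nonzero and has sign $(-1)^\epsilon$ for every $i\ne\epsilon$. So an entire function with nonnegative coefficients that makes (18) vanish is a multiple of $y^\epsilon$. In particular, $h^\infty$ is such a multiple.

*Step 3: From the limit to exact equality.* After rescaling the controller, we can write $h=(y+\zeta)^\epsilon\tilde h$. Here $0\le\zeta\to0$, and $\tilde h$ satisfies the hypotheses of Lemma 2, with $\tilde h(0)=1$ and $\tilde h\to1$. Put $\eta=h(1)-1$. Then $0\le\eta\to0$, $\epsilon\zeta\le\eta$ and $\tilde h(1)\le1+\eta$.

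Suppose that $\eta>0$ along a subsequence, and set $u=(h-y^\epsilon)/\eta$. This polynomial has nonnegative coefficients, $u(1)=1$ and $u_\epsilon\le\eta$. Concavity gives $\tilde h(t)\le(1+\eta)^{t^2}$ for $t\ge1$, so the polynomials $u$ are uniformly bounded on compact sets. A further subsequence converges to an entire function $u^\infty$ with nonnegative coefficients, $u^\infty(1)=1$ and $u^\infty_\epsilon=0$.

Let $V=\{y^\epsilon p:\deg p<k\}$, a space of dimension $k$. It contains $\phi^{x^*}$, which all $k$ functionals $L_l$ annihilate. Hence some combination $\Lambda=\sum w_lL_l$, with $\sum w_l^2=1$, vanishes identically on $V$. We may assume that the $w_l$ converge. The limit of $w_{k-1}$ is nonzero, because $L_0^\infty,\dots,L_{k-2}^\infty$ are linearly independent on $V$.

Now $\phi=Sy^\epsilon+\eta Su$, with $Sy^\epsilon\in V$. In particular, $\phi_{n-1}+\phi_n=O(\eta8^{-n})$, and (17) gives
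$$\eta\,\Lambda(Su)=\Lambda(\phi)=o(\eta).$$
Divide by $\eta$ and pass to the limit. The functionals $L_l^\infty$ with $l\le k-2$ annihilate $(y-y_-)^{k-1}u^\infty$, so $L_{k-1}^\infty$ does too. By (10) and (18), $u^\infty$ is a multiple of $y^\epsilon$. This contradicts $u_\epsilon^\infty=0$ and $u^\infty(1)=1$.

Therefore $\eta=0$ for all large $r$ in our sequence. Then $\phi\in V$, and (14) gives $T=0$. The controller is thus the MID controller at $\lambda_r^*$, contrary to our assumption. ∎

**Remark 12.** When $\Theta\neq0$ and $r$ is large, the optimization reduces to following one linear system. Decrease $\lambda$ from $0$, and stop when the multiplicity rises to $2r+2$ or the degree of $X$ drops. The stopping point is $\alpha_r$. An MID controller at $\lambda\le0$ makes $\lambda$ dominant if and only if $\lambda\ge\alpha_r$.

## IV. An Illustrative Example: Pendulum Stabilization

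The linearized inverted pendulum of [1] corresponds to $N=1$ and $D=s^2-p^2$, with $p>0$. Here $k=2$, and $\Theta=\sinh(\sigma p\tau)/p$ is positive, so no delay is exceptional.

For every delay and all large even $r$, the unique optimal controller has a strictly dominant root of multiplicity $2r+2=n+m$. This is precisely the intermediate multiplicity studied in [1]. Formula (11) becomes
$$-\tau\alpha_r=cr-\frac1\sigma\log\Big(r\,\frac{\sinh(\sigma p\tau)}{p\tau}\Big)-K_0+o(1),$$
where $K_0=\big(\log\kappa+2\log\coth\frac\mu2-3\mu\big)/\sigma\approx0.329$.

For the classical pendulum, $D=s^2+p^2$ with $p^2=g/L$, and $\Theta=\sin(\sigma p\tau)/p$. The exceptional delays are the multiples of $\pi/(\sigma p)$. At each of them, the parity of the large orders that admit a minimizer switches.

Proposition 5 also certifies designs of small order. Take $D=s^2$, $N=1$ and $r=2$, so that $P_4=z^4-12z^3+72z^2-240z+360$. The polynomial $P_4+hP_4'$ has a double zero at $x\approx1.869$ for $h\approx1.37$. Since $\psi=1+hy$ has a negative zero, the corresponding second-order controller makes $-x/\tau$ a strictly dominant root of multiplicity six. Theorem 11 does not assert optimality at this small order.

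## V. Conclusion

For a strictly proper scalar plant with input delay, we have shown that assigning one real root of intermediate multiplicity solves the spectral abscissa minimization problem, provided that the delay is not exceptional and the controller order is large. The same design assigns every smaller nonnegative decay rate. These results concern the nominal spectrum only; roots of high multiplicity are sensitive to perturbations. An explicit threshold on the order, and the exact optimizer when $\Theta=0$, remain to be found.
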